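# The Exact Tracking Horizon of Simulated Annealing Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelfand and Mitter proved convergence of the annealing algorithm $X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k$ by comparing it in mean square with a diffusion driven by the same noise. Their comparison holds on the time intervals $[t_n,\gamma t_n]$, where $t_n=\sum_{k<n}a_k$, for some constant $\gamma>1$. Keeping their gains and their setting on a ball, we determine how fast $\gamma=\gamma_n$ may grow if the comparison is to hold in all dimensions for all $U$ of a given smoothness. For $C^2$ functions it is necessary and sufficient that $\gamma_n$ be bounded. For Hölder smoothness $2<q\le4$ it is necessary and sufficient that $\gamma_n=o((\log t_n)^{1-2/q})$. Further smoothness gives nothing, since the condition for $q=4$ is already necessary for polynomials of degree eight. The lower bounds apply to every approximation computed from the variables $W_k$.

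**Key Words.** Simulated annealing, Strong approximation, Lyapunov exponents, Lower bounds.

## 1. Introduction

A standard way to search for a global minimum of a smooth function $U$ on a ball in $\mathbb R^d$ is to run the recursion

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k. \tag{1.1}$$

Here the $\xi_k$ are gradient errors, the $W_k$ are independent standard Gaussian vectors, $a_k=A/k$, and $b_k^2=B/(k\log\log k)$. On the time scale $t_k=\sum_{j<k}a_j$, this discretizes the annealing diffusion

$$dx(t)=-\nabla U(x(t))\,dt+c(t)\,dw(t),\qquad c^2(t_k)=b_k^2/a_k. \tag{1.2}$$

Gelfand and Mitter [1] deduced the convergence of (1.1) from the analysis of (1.2) by Chiang, Hwang, and Sheu [2]. The link between the two is a long-time estimate, proved in Lemmas 1.1 and 1.2 of [1]. If both processes start from one point at time $t_n$ and use the same noise, then for some $\gamma>1$

$$\lim_{n\to\infty}\ \max_{k:\,t_n\le t_k\le\gamma t_n}E|X_k-x(t_k)|^2=0. \tag{1.3}$$

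The constant $\gamma$ comes from a Gronwall inequality and may be very close to 1. When both processes settle at a unique minimizer there is no reason for them ever to part, so one may suspect that the restriction on $\gamma$ is an artifact of the proof.

We find the exact worst-case range of (1.3). Under the $C^2$ hypothesis of [1], every constant $\gamma$ works, and every unbounded sequence $\gamma_n$ fails for some $U$. Smoothness lengthens the horizon, but only up to the fourth derivative. For $C^\infty$ functions, and equally for polynomials, the algorithm is guaranteed to follow the diffusion from iteration $n$ to iteration $n^{o(\sqrt{\log\log n})}$ and no further.

The version of [1] on $\mathbb R^d$ uses the same intervals [3]. Later studies of discretized annealing, such as [4]–[6], estimate the law of $X_k$ or of $U(X_k)$. Paths driven by a common noise have been studied mainly at a fixed temperature $T=c^2/2$. For small $T$ the top Lyapunov exponent is negative when the global minima are nondegenerate [7], and also for rotationally invariant potentials with spheres of minima [7], [8]. Instability is known for isotropic Brownian flows of potential type in dimension above four [9], and for Brownian motion reflected from a small ball in a three-dimensional torus [10].

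Instability at one temperature does not decide the range of (1.3), and three further things are needed. First, we prove that a function of smoothness $q\in(2,4]$ allows an average expansion rate of at most $O(T^{1-2/q})$, with no assumption on its critical points. Second, we construct homogeneous wells that attain this rate. One of them is a positive definite quartic form whose top Lyapunov exponent is a positive multiple of $\sqrt T$ at every temperature. Finally, these wells confine the process to a shrinking neighborhood of a minimizer, and we show that separation on that vanishing scale forces separation of order one.

The results concern the common-noise coupling of [1]. They do not restrict the closeness of the two laws or the performance of other couplings.

## 2. Main Results and Discussion

We write $K$ for positive constants that may change from line to line. Let $D=\{|x|\le r\}$ and $0<r_1<r$. As in [1], the processes are kept in $D$ by using

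$$\tilde X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_k\sigma(X_k)W_k, \tag{2.1}$$

with $X_{k+1}=\tilde X_{k+1}$ if this point is in $D$ and $X_{k+1}=X_k$ otherwise, and

$$dx(t)=-\nabla U(x(t))\,dt+c(t)\sigma(x(t))\,dw(t). \tag{2.2}$$

The assumptions are those used for (1.3) in Section 3 of [1].

(A1) $U\in C^2(D)$, $\min U=0$, and for some $r_0<r_1$ we have $\langle\nabla U(x),x\rangle>0$ when $|x|\ge r_0$.

(A2) $\sigma:D\to[0,1]$ is Lipschitz, equals 1 for $|x|\le r_1$, and vanishes exactly on $\partial D$.

(A3) For large $k$, $a_k=A/k$ and $b_k^2=B/(k\log\log k)$. The function $c^2$ interpolates linearly the values $c^2(t_k)=b_k^2/a_k$.

(A4) Let $\mathcal F_k$ be generated by the $\xi_j,W_j$ with $j<k$. Then $W_k$ is independent of $\mathcal F_k$, and $\xi_k=0$ when $|X_k|\ge r_1$. For some $\alpha>-1$ and $\beta>0$,
$$E\{|\xi_k|^2\mid\mathcal F_k\}\le Ka_k^\alpha,\qquad |E\{\xi_k\mid\mathcal F_k\}|\le Ka_k^\beta .$$

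The Wiener process $w$ has increment $\sqrt{a_k}W_k$ on $[t_k,t_{k+1}]$. It is filled in by Brownian bridges independent of everything else. We write $E_{n,y}$ when $X_n=x(t_n)=y$, and the constants in (A4) do not depend on $n$ or $y$. Put $C=B/A$ and $T(t)=c^2(t)/2$. Then
$$t_n\sim A\log n,\qquad T(t)\sim \frac{C}{2\log t},\qquad 0\le -T'(t)\le \frac{KT(t)^2}{t}.$$

Let $\mathcal U_2$ be the class of functions satisfying (A1). For $2<q\le3$, let $\mathcal U_q$ be the subclass whose second derivatives are Hölder of order $q-2$. For $3<q\le4$, require the third derivatives to be Hölder of order $q-3$. Put $\theta=1-2/q$, and consider the condition

$$\sup_n\gamma_n<\infty\quad\text{if }q=2,\qquad\qquad \gamma_n=o\big((\log t_n)^\theta\big)\quad\text{if }q>2. \tag{2.3}$$

**THEOREM.** *Assume* (A2)–(A4), *with any $A,B>0$. Let $2\le q\le4$ and $\gamma_n\ge2$.*

(a) *If* (2.3) *holds, then in every dimension and for every $U\in\mathcal U_q$,*
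$$\lim_{n\to\infty}\ \sup_{y\in D}\ \max_{k:\,t_n\le t_k\le\gamma_nt_n}E_{n,y}|X_k-x(t_k)|^2=0. \tag{2.4}$$

(b) *If* (2.3) *fails, there are a dimension $d\le4$, a function $U\in\mathcal U_q$ with exactly two global minima, and $y\in D$ such that*
$$\limsup_{n\to\infty}\ \max_{k:\,t_n\le t_k\le\gamma_nt_n}E_{n,y}\big|x(t_k)-E_{n,y}\{x(t_k)\mid W_n,W_{n+1},\dots\}\big|^2>0. \tag{2.5}$$
*If $q=4$, then in a certain fixed dimension, which we do not estimate, $U$ can be taken to be a polynomial of degree eight.*

The bridges are independent of the algorithm, so (2.5) rules out (2.4). It also rules out every higher-order scheme that uses the same Gaussian variables. The examples can be made to satisfy all the hypotheses of the convergence theorem of [1]; see the remark at the end of Section 5.

The proof rests on three lemmas. Let $m(x)\ge0$ be the negative part of the least eigenvalue of $\nabla^2U(x)$.

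**LEMMA 1.** *Let $U\in\mathcal U_q$. As $s\to\infty$, uniformly in $x(s)\in D$ and $2s\le s'\le s\log s$, the quantity*
$$\frac1{s'}\,E\int_s^{s'}m(x(t))\,dt$$
*is $o(1)$ if $q=2$ and $O((\log s)^{-\theta})$ if $q>2$.*

For a confining potential $Q$ on a Euclidean space, consider

$$dz=-\nabla Q(z)\,dt+\sqrt2\,dw,\qquad \dot v=-\nabla^2Q(z)v,\qquad u=v/|v|. \tag{2.6}$$

The *exponent* of an invariant probability $\nu$ of $(z,u)$ is $-\int\langle u,\nabla^2Q(z)u\rangle\,d\nu$. Let $\lambda(Q)$ be the infimum of these exponents. Call $Q$ *irreducible* if its Hessians have no common invariant subspace other than $\{0\}$ and the whole space. If the Hessian is singular at the origin, we delete that point from the state space. This occurs only in dimension at least two, where the origin is never hit.

**LEMMA 2.** *For each $q\in[2,4]$ there is an irreducible function $P$ on some $\mathbb R^d$, $d\le4$, which is even, homogeneous of degree $q$, smooth and positive off the origin, and has $\lambda(P)>0$. In some dimension there is a quartic form with these properties.*

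**LEMMA 3.** *Let $P$ be as in Lemma 2, and suppose that* (2.3) *fails. In the dimension of $P$ there are $U\in\mathcal U_q$, with exactly two global minima, and $y$, with $|y|<r_1$ and $\nabla^2U(y)\ne0$, having the following property.*

*Let $x,x'$ solve* (2.2) *from $y$ at time $t_n$, with the same noise after time $t_{n+1}$. If $|x(t_{n+1})-x'(t_{n+1})|\ge n^{-2}$ with probability tending to 1, then*
$$\limsup_{n\to\infty}\ \sup_{t_n\le t\le\gamma_nt_n}E|x(t)-x'(t)|^2>0 .$$
*If $P$ is a quartic form, then $U$ is a polynomial of degree eight.*

The lemmas are proved in Sections 3–5. We first derive the theorem from them.

**PROOF OF THE THEOREM.** (a) Let $\mathcal G_k$ be $\mathcal F_k$ enlarged by the bridges before time $t_k$. Propositions 1 and 3 of [1] give two facts, conditionally on $\mathcal G_k$. The step (2.1) leaves $D$ with probability $O(a_k^{2+\alpha})$. Also, $x(t_k)$ obeys the recursion (2.1) with errors $\bar\xi_k$ of second moment $O(1)$ and mean $O(a_k^{1/2})$.

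Put $Y_k=X_k-x(t_k)$, and let $H_k$ be the mean of $\nabla^2U$ over the segment joining these points. Unless the step is rejected,
$$Y_{k+1}=(I-a_kH_k)Y_k+b_k\big(\sigma(X_k)-\sigma(x(t_k))\big)W_k-a_k(\xi_k-\bar\xi_k).$$
Let $\omega$ be the modulus of continuity of $\nabla^2U$, and let $\delta=\min\{1/2,\beta,1+\alpha\}$. Expanding the square gives
$$E\{|Y_{k+1}|^2\mid\mathcal G_k\}\le(1+a_k\rho_k)|Y_k|^2+Ka_k^{1+\delta},$$
where $\rho_k=2m(x(t_k))+2\omega(|Y_k|)+KT(t_k)$. Hence
$$|Y_k|^2\prod_{j=n}^{k-1}(1+a_j\rho_j)^{-1}+K\sum_{j\ge k}a_j^{1+\delta}$$
is a nonnegative supermartingale with initial value $O(n^{-\delta})$. With probability $1-O(n^{-\delta/2})$, therefore,

$$|Y_k|^2\le n^{-\delta/2}\exp\Big(\sum_{j=n}^{k-1}a_j\rho_j\Big)\qquad\text{for all }k\ge n. \tag{2.7}$$

By (2.3), $\gamma_nT(t_n)\to0$, and $\gamma_n\omega(n^{-\varepsilon})\to0$ for every $\varepsilon>0$. Replacing the integral in Lemma 1 by its Riemann sum costs at most $\omega(n^{-1/4})+Kn^{-1/2}$ per unit time in expectation. So the sum of $a_jm(x(t_j))$ up to time $\gamma_nt_n$ has expectation $o(t_n)=o(\log n)$. Induction on $k$ in (2.7) now shows that, with probability tending to 1 uniformly in $y$, we have $|Y_k|^2\le n^{-\delta/4}$ throughout the interval. Since $Y_k$ is bounded, (2.4) follows.

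(b) Take $U$ and $y$ from Lemma 3. We use a coupling of noises, in the manner of [11]. Obtain $w'$ from $w$ by resampling the single bridge on $[t_n,t_{n+1}]$. Let $x'$ be the corresponding solution, and put $\hat w=w-w'$.

With probability tending to 1, both solutions stay where $\sigma=1$ during this step. Uniformly on the step,
$$x-x'=c(t_n)\hat w+o_p\big(c(t_n)a_n^{1/2}\big).$$
Since $\hat w$ vanishes at both ends, $\int c\,d\hat w=-\int c'\hat w\,dt$, and $c'/c\to0$. Thus
$$x(t_{n+1})-x'(t_{n+1})=-c(t_n)\nabla^2U(y)\int_{t_n}^{t_{n+1}}\hat w\,dt+o_p\big(c(t_n)a_n^{3/2}\big).$$
The integral is Gaussian with covariance $a_n^3I/6$, so the hypothesis of Lemma 3 holds.

If $Z$ is a function of the $W_j$, then $(Z,x)$ and $(Z,x')$ have the same law. Hence
$$E|x(t_k)-x'(t_k)|^2\le4E|x(t_k)-Z|^2 .$$
Finally, $E|x(t)-x(t_k)|^2=O(a_k)$ on $[t_k,t_{k+1}]$, so Lemma 3 gives (2.5). □

## 3. Proof of Lemma 1

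Let $\pi_T$ be the probability density on $D$ proportional to $e^{-U/T}$. For a probability density $p=f^2\pi_T$ with $f\ge0$, put $\mathcal I_T(p)=\int|\nabla f|^2\pi_T$. The first proposition says that a density in local equilibrium sees little negative curvature.

We use three facts about semialgebraic sets [12]. Selections can be made semialgebraically. Semialgebraic maps are $C^1$ off a closed null set. The number of isolated points in the members of a semialgebraic family is bounded. The idea of combining such facts with a Jacobian that is polynomial in a parameter comes from work on the Kakeya problem [13].

**PROPOSITION 1.** *Let $U\in\mathcal U_q$. For small $T$ and every probability density $p$,*
$$\int_{|x|\le r_1}m\,p\le\varepsilon(T)+KT^{-2d-2}\,\mathcal I_T(p),$$
*where $\varepsilon(T)=o(1)$ if $q=2$ and $\varepsilon(T)=KT^\theta$ if $q>2$.*

**PROOF.** If $q>2$, put $\ell=T^{1/q}$. If $q=2$, choose $\ell\to0$ with $T/\ell^2\to0$ and $\ell^2\omega(\ell)\le T$. Cover $\{|x|\le r_1\}$ by grid cubes $S$ of side $\ell$. On the $\ell$-neighborhood of $S$, the Hessian is within $KT/\ell^2$ of an affine symmetric matrix function $H_S$.

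For $x\in S$, let $e(x)$ be a unit eigenvector for the least eigenvalue of $H_S(x)$, chosen by a fixed semialgebraic rule. The linear part of $H_S$ cancels in a symmetric second difference. So if $m(x)>0$ and $|s|\le\ell$,

$$U(x+se(x))+U(x-se(x))-2U(x)\le-s^2m(x)+KT. \tag{3.1}$$

Fix $L>0$ and put $\Lambda=(d+2)\log(1/T)$. To almost every point of
$$F_L=\{x:\ |x|\le r_1,\ m(x)\ge LT/\ell^2\}$$
we assign a displacement $h(x)=se(x)$ as follows.

*Case 1.* If $U(x+se(x))\le U(x)-\Lambda T$ for some $|s|\le\ell$, take such an $s$ of least modulus.

*Case 2.* Otherwise, use (3.1) to choose the signs of $s_j=\pm\ell(d+j)/(2d)$, $0\le j\le d$, so that
$$U(x+s_je(x))\le U(x)-LT/8+KT.$$
The polynomial $s\mapsto\det(I+s\nabla e(x))$ has degree at most $d$ and equals 1 at zero. By Lagrange interpolation its modulus is at least $1/K$ at some $s_j$. Take that value of $s$.

In either case $U\ge U(x)-\Lambda T$ on the segment from $x$ to $x-h(x)$. By (3.1), $U\le U(x)+(\Lambda+K)T$ on the segment from $x$ to $x+h(x)$.

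Let $\zeta$ be uniform on the ball of radius $T$, and put $\bar p(x)=Ep(x+\zeta)$. Then $\bar p\le KT^{-d}$ and $\int\bar p\le1$. Compare $f(x)$ with $f(x+h+\zeta)$ along a segment, square, multiply by $\pi_T(x)$, and average over $\zeta$. Since $U$ is Lipschitz, this gives
$$p(x)\le Ke^{(U(x+h)-U(x))/T}\,\bar p(x+h)+Ke^{\Lambda}T^{-d}\int_{|z|\le2\ell}\int_0^1(|\nabla f|^2\pi_T)(x+\tau z)\,d\tau\,dz .$$

We integrate over $F_L$. The second term contributes at most $KT^{-2d-2}\mathcal I_T(p)$. In Case 1 the first term is at most $KT^2$.

In Case 2 we use at most $2(d+1)$ maps $x\mapsto x+se(x)$ on each cube, and only where their Jacobians have modulus at least $1/K$. Such points are isolated in their fibers, so the multiplicity is bounded in terms of $d$. The neighborhoods of the cubes have bounded overlap. By the area formula, the first term therefore contributes at most $Ke^{-L/8}$. Altogether,
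$$\int_{F_L}p\le Ke^{-L/8}+KT^2+KT^{-2d-2}\mathcal I_T(p).$$
Integrating over the level $LT/\ell^2\in[0,\max m]$ proves the claim with $\varepsilon(T)=KT/\ell^2$. □

Next let $\hat x$ solve (1.2) in $D$ with normal reflection at $\partial D$. It agrees with $x$ until $|x|$ reaches $r_1$. The following is the usual free energy estimate.

**PROPOSITION 2.** *If $\hat x$ starts anywhere in $D$ at a large time $s$ and has density $p_t$, then*
$$\int_{s+1}^\infty T(t)^2\,\mathcal I_{T(t)}(p_t)\,dt\le K.$$

**PROOF.** Let $h_t=\int p_t\log(\operatorname{vol}(D)\,p_t)\ge0$ and $F(t)=\int Up_t+T(t)h_t\ge0$. The forward equation gives
$$F'=-4T^2\mathcal I_T(p_t)+T'h_t\le-4T^2\mathcal I_T(p_t).$$
By Girsanov's theorem, $p_{s+1}$ has relative entropy at most $K/T(s)$ with respect to the law of the reflected motion without drift. That law has density at most $KT(s)^{-d/2}$. Hence $F(s+1)\le K$. □

**PROOF OF LEMMA 1.** On $[s,s']$ we have $T\asymp1/\log s$. Divide this interval into blocks with lengths between $\tau=(\log s)^{2d+5}$ and $2\tau$.

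The drift of $|x(t)|^2$ is below a negative constant when $|x(t)|\ge r_0$. Its martingale part has quadratic variation at rate at most $KT$. Outside an event of probability $K\tau e^{-1/(KT)}$, this martingale oscillates by less than a prescribed small constant on every unit interval of a block. Then $|x|$ reaches $[0,r_0]$ within a fixed time $\tau_0$ and stays below $r_1$ for the rest of the block.

Start $\hat x$ from the position of $x$ at time $\tau_0$ into the block. Propositions 1 and 2 bound the expected integral of $m$ over the block by
$$K+2\tau\sup\varepsilon(T)+K(\log s)^{2d+4}+K\tau^2s^{-1/K}.$$
Dividing by $\tau$ proves the lemma. □

## 4. Proof of Lemma 2

We begin with a weak periodic potential that expands tangent vectors at temperature 1. Fast auxiliary variables turn it into a quartic polynomial. One slow auxiliary variable then makes the potential homogeneous.

Call $Q$ *tame* if
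$$\langle z,\nabla Q(z)\rangle\ge|z|^2/K-K,\qquad\|\nabla^2Q(z)\|\le K(1+|z|^2).$$
The process $z$ in (2.6) is then reversible and ergodic, with invariant density proportional to $e^{-Q}$.

We use Echeverría's theorem [14, Theorem 4.9.17] in the following form. For a nonexplosive diffusion with locally Lipschitz coefficients and generator $\mathcal L$, a probability $\nu$ is invariant if $\int\mathcal LF\,d\nu=0$ for all smooth compactly supported $F$.

We also need equations $\dot v=M(z)v$ driven by $z$, where $M$ is a smooth matrix function of polynomial growth. Define $\lambda(M)$ as before, with $M$ in place of $-\nabla^2Q$. Let $\Psi_t$ be the solution operator, and let $\lambda^+(M)=\lim t^{-1}\log\|\Psi_t\|$ be the top Lyapunov exponent for stationary $z$. By the ergodic theorem, $\lambda^+$ is at least the exponent of every invariant probability. Part (ii) below adapts an argument of Furstenberg and Kifer [15].

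**PROPOSITION 3.**

(i) *If smooth potentials $Q_j$ are tame with a common constant and converge in $C^2_{\rm loc}$ to a smooth $Q$, then $\liminf\lambda(Q_j)\ge\lambda(Q)$.*

(ii) *$\lambda(M)\ge\inf_V\lambda^+(M|_V)$, where $V$ ranges over the nonzero subspaces invariant under every $M(z)$.*

(iii) *If $Q$ is tame and $\lambda^+(Q)>0$, then the restriction of $Q$ to some subspace is irreducible and has $\lambda>0$.*

**PROOF.** (i) The $z$-marginals have uniform Gaussian tails. So invariant probabilities for the $Q_j$ are tight, their limits are invariant for $Q$, and their exponents converge.

(ii) Let $\nu$ be ergodic with exponent $l$. Let $V(z)$ be the set of $v$ such that, starting from $(z,v)$, we have $\limsup t^{-1}\log|v(t)|\le l$ almost surely. This is a measurable family of subspaces, nonzero for almost every $z$.

Take $z(\cdot)$ stationary. The Markov property gives $\Psi_tV(z(0))\subset V(z(t))$ almost surely. Equality holds because the two dimensions have the same law. If $\Pi(z)$ is the orthogonal projection on $V(z)$, it follows that
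$$\|\Pi(z(t))-\Pi(z(0))\|\le K\int_0^t\|M(z(s))\|\,ds .$$
The mean square of the left side is thus $O(t^2)$. By reversibility and the spectral theorem, the entries of $\Pi$ have zero Dirichlet form. Hence $V(z)$ equals a fixed subspace $V$ almost everywhere. Differentiating $\Psi_tV=V$ at zero shows that $V$ is invariant, and $\lambda^+(M|_V)\le l$ by its definition.

(iii) The Hessians are symmetric, so the space is an orthogonal sum of minimal invariant subspaces. Up to a constant, $Q$ is the sum of its restrictions to them, and $(z,v)$ is a product system. One factor has $\lambda^+>0$. Apply (ii) to that factor. □

On $\mathbb R^3$, put $k_j=(1,\frac12\cos\frac{j\pi}3,\frac12\sin\frac{j\pi}3)$ for $1\le j\le6$, and
$$\Phi(z)=\frac12\sum_{j=1}^6\log\big(1-2\varepsilon\cos\langle k_j,z\rangle\big),\qquad R(z)=(1+\delta^2|z|^2)^{q/2}.$$

**LEMMA 2.1.** *If $\varepsilon>0$ is small, and $\delta>0$ is small in terms of $\varepsilon$, then $\lambda(\Phi+R)>0$.*

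**PROOF.** We use a perturbed test function. Put
$$N(v)^2=v_1^2+6v_2^2+6v_3^2,\qquad f=\log N,\qquad Z_j=-\langle k_j,v\rangle\langle k_j,\nabla_v\rangle .$$
In $C^2$ we have $\Phi=-\varepsilon\sum\cos\langle k_j,z\rangle+\varepsilon^2\Phi_2+O(\varepsilon^3)$, where $\Phi_2$ is a trigonometric polynomial. The generator of $(z,v)$ for the potential $\Phi$ is
$$\mathcal L=\Delta_z+\varepsilon\sum_j\Big(\cos\langle k_j,z\rangle\, Z_j-\sin\langle k_j,z\rangle\,\langle k_j,\nabla_z\rangle\Big)+O(\varepsilon^2).$$

Let $f_1=\frac45\sum_j\cos\langle k_j,z\rangle Z_jf$. Since $|k_j|^2=5/4$, the term of order $\varepsilon$ in $\mathcal L(f+\varepsilon f_1)$ vanishes. The coefficient of $\varepsilon^2$ is a trigonometric polynomial in $z$. As $\nabla^2\Phi_2$ has mean zero, its mean is
$$\Gamma(v)=\frac25\sum_j\Big(Z_j^2f+\frac54Z_jf\Big)=\frac25\sum_j\langle k_j,v\rangle^2\langle k_j,\nabla_v\rangle^2f .$$

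Take $N(v)=1$ and write $\langle k_j,v\rangle=v_1+\tau_j$. Averaged over $j$, the odd powers of $\tau_j$ vanish, $\tau_j^2$ gives $(1-v_1^2)/48$, and $\tau_j^4$ gives $(1-v_1^2)^2/1536$. Therefore
$$\Gamma(v)=\frac25\sum_j(v_1+\tau_j)^2\Big(\frac52-2(v_1+6\tau_j)^2\Big)=\frac{1+95v_1^4}{80}.$$

Invert $\Delta_z$ on the nonconstant Fourier modes to obtain $f_2$ such that $F=f+\varepsilon f_1+\varepsilon^2f_2$ satisfies $\mathcal LF\ge\varepsilon^2/80-K\varepsilon^3$. The difference $F-\log|v|$ is a function of $(z,u)$ that is bounded together with its derivatives. So every exponent equals the integral of the full generator applied to $F$.

Adding $R$ changes $\mathcal LF$ by at most $K(|\nabla R|+\|\nabla^2R\|)$. By scaling, the Gibbs mean of this quantity is $O(\delta)$. Hence $\lambda(\Phi+R)\ge\varepsilon^2/80-K\varepsilon^3-K\delta$. □

**LEMMA 2.2.** *There is a polynomial $Q$ of degree four, with positive definite quartic part, such that $\lambda^+(Q)>0$.*

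**PROOF.** Take $q=4$ in Lemma 2.1, and define $\rho>0$ by $\cosh\rho=1/(2\varepsilon)$. We have the product formula
$$1-2\varepsilon\cos s=(1-2\varepsilon)\lim_{n\to\infty}\prod_{|j|\le n}\frac{\rho^2+(s-2\pi j)^2}{\rho^2+(2\pi j)^2}.$$
The logarithms of the partial products are even, converge in $C^2_{\rm loc}$, and have uniformly bounded second derivatives. By Proposition 3(i), there are finitely many functions $g_i(z)$, each equal to $\rho^2$ plus the square of an affine function, such that
$$\lambda\Big(R+\frac12\sum_i\log g_i\Big)>0.$$

Introduce one variable $\eta_i$ for each $g_i$. For $0\le\tau\le1$, put
$$G(z,\eta)=R(z)+\frac12\sum_ig_i(z)\eta_i^2+\tau(|z|^2+|\eta|^2)^2,\qquad \bar G(z)=-\log\int e^{-G(z,\eta)}\,d\eta .$$
Subscripts on $G$ denote derivatives. With moments taken under the density proportional to $e^{-G(z,\cdot)}$,

$$\nabla\bar G=E\,G_z,\qquad\nabla^2\bar G=E\,G_{zz}-\operatorname{Cov}(G_z,G_z). \tag{4.1}$$

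This density is even, and $G_{\eta\eta}\ge\rho^2I$, so its moments are bounded uniformly in $z$ and $\tau$. By (4.1), the functions $\bar G$ are uniformly tame. As $\tau\to0$ they converge in $C^2_{\rm loc}$ to $R+\frac12\sum\log g_i$ plus a constant. Fix $\tau>0$ with $\lambda(\bar G)>0$. For some constant $K_0$ we then have $G_{\eta\eta}\ge K_0^{-1}\|\nabla^2G\|\,I$ everywhere.

Let $Q(z,y)=G(z,Ly)$ with $L$ large. In the coordinates $(z,\eta)$, where $\eta=Ly$, and with tangent vector $(v,\zeta)$, system (2.6) reads
$$dz=-G_z\,dt+\sqrt2\,dw,\qquad d\eta=-L^2G_\eta\,dt+\sqrt2L\,dw',$$
$$\dot v=-G_{zz}v-G_{z\eta}\zeta,\qquad\dot\zeta=-L^2(G_{\eta z}v+G_{\eta\eta}\zeta).$$
On the boundary of the cone $|\zeta|\le2K_0|v|$,
$$\frac d{dt}\log\frac{|\zeta|}{|v|}\le\Big(1+2K_0-\frac{L^2}{2K_0}\Big)\|\nabla^2G\|<0 ,$$
so the cone is invariant. Put $u=v/|v|$ and $p=\zeta/|v|$. Averaging in time gives an invariant law $\nu_L$ for $(z,\eta,u,p)$ with $|p|\le2K_0$. Its $(z,\eta)$-marginal is proportional to $e^{-G}$, and

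$$\lambda^+(Q)\ge-\int\langle u,G_{zz}u+G_{z\eta}p\rangle\,d\nu_L. \tag{4.2}$$

Let $\nu$ be a weak limit of $\nu_L$ as $L\to\infty$. Divide the generator by $L^2$ and pass to the limit. This shows that, given $(z,u)$, the law of $(\eta,p)$ under $\nu$ is invariant for
$$d\eta=-G_\eta\,dt+\sqrt2\,dw',\qquad\dot p=-\nabla_\eta\phi-G_{\eta\eta}p,\qquad\text{where }\phi=\langle u,G_z\rangle .$$

Let $S_t$ be the semigroup of this $\eta$-process, and let $J_{s,t}$ be its derivative flow. Since $\|J_{s,t}\|\le e^{-\rho^2(t-s)}$, the stationary solution satisfies
$$p(0)=-\int_0^\infty J_{-t,0}\nabla_\eta\phi(\eta(-t))\,dt.$$
For a polynomial $h(\eta)$ we obtain the Helffer–Sjöstrand type identity
$$E_\nu\{\langle p,\nabla h\rangle\mid z,u\}=-\int_0^\infty E\langle\nabla_\eta\phi,\nabla S_th\rangle\,dt=-\operatorname{Cov}(\phi,h).$$

Take for $h$ the components of $G_z$. By (4.1),
$$E_\nu\{G_z\mid z,u\}=\nabla\bar G,\qquad E_\nu\{G_{zz}u+G_{z\eta}p\mid z,u\}=\nabla^2\bar G\,u .$$
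Testing the invariance of $\nu_L$ on functions of $(z,u)$ alone now shows that the $(z,u)$-marginal of $\nu$ is invariant for $\bar G$. The right side of (4.2) converges to the exponent of this marginal, which is at least $\lambda(\bar G)>0$. □

**LEMMA 2.3.** *Let $Q$ be smooth and irreducible on $\mathbb R^n$, with $\lambda(Q)>0$. Suppose that $G(z,\eta)=|\eta|^qQ(z/\eta)$ extends to a smooth positive function on $\mathbb R^{n+1}\setminus\{0\}$. Then either $P(z)=G(z,0)$ has $\lambda(P)>0$, or $P(z,y)=G(z,\varepsilon y)$ has $\lambda(P)>0$ for all small $\varepsilon>0$.*

**PROOF.** For fixed $\eta\ne0$, put $H=G_{zz}$ and $b=G_{z\eta}$. Suppose first that $b=Hp$ for all $z$, with a constant vector $p$. By homogeneity we may take $\eta=1$. The relation then says that $qQ-\langle z+p,\nabla Q\rangle$ is constant. So $Q(\cdot-p)$ is homogeneous of degree $q$ up to a constant, and letting $|z|\to\infty$ identifies the homogeneous function as $G(\cdot,0)$. This is the first alternative.

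Otherwise, consider the matrices
$$M=-\begin{pmatrix}H&b\\0&0\end{pmatrix}$$
and their transposes, driven by the diffusion with the tame potential $G(\cdot,\eta)$. An $M$-invariant subspace meets $\mathbb R^n\times\{0\}$ in the whole of that space or in $\{0\}$, by irreducibility. In the latter case, if nonzero, it is spanned by a vector $(-p,1)$ with $b=Hp$, which we have excluded.

Thus the only proper nonzero invariant subspace of $M$ is $\mathbb R^n\times\{0\}$. That of $M^{\mathsf T}$ is $\{0\}\times\mathbb R$, on which $M^{\mathsf T}$ vanishes. By Proposition 3(i) and (ii), there is a bounded open interval $J\ni1$ such that

$$\lambda(M)\ge\tfrac12\lambda(Q)\quad\text{for }\eta\in J,\qquad\qquad\lambda(M^{\mathsf T})\ge0\quad\text{for }\eta\ne0. \tag{4.3}$$

We now choose a norm on tangent vectors that produces $M$ on $J$ and $M^{\mathsf T}$ away from $J$. Let $J'$ be a slightly larger closed interval. Let $\vartheta:\mathbb R\to[-1,1]$ be smooth, equal to 1 on $J$ and to $-1$ off $J'$. For the potential $G(z,\varepsilon y)$ with tangent vector $(v,v_0)$, put $\eta=\varepsilon y$ and $\zeta=\varepsilon^{\vartheta(\eta)}v_0$. Then $d\eta=-\varepsilon^2G_\eta\,dt+\sqrt2\,\varepsilon\,dw'$, and Itô's formula gives
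$$\dot v=-Hv-\varepsilon^{1-\vartheta}b\,\zeta,\qquad d\zeta=-\varepsilon^{1+\vartheta}\langle b,v\rangle\,dt+\zeta\,dY.$$
The drift and diffusion coefficients of $Y$ are bounded by $\varepsilon\log^2\varepsilon$ times a fixed polynomial in $|z|+|\eta|$.

For fixed $\varepsilon$ the norms $|(v,\zeta)|$ and $|(v,v_0)|$ are comparable, so they give the same exponents. Choose invariant laws whose exponents are within $\varepsilon$ of $\lambda(P)$. Take a weak limit as $\varepsilon\to0$, in the variables $z$, $\eta$, and the direction of $(v,\zeta)$. The $(z,\eta)$-marginal is always the probability $\mu$ proportional to $e^{-G}$.

In the limit $\eta$ is frozen. The conditional law given $\eta$ is invariant for $M$ for almost every $\eta\in J$, and for $M^{\mathsf T}$ for almost every $\eta\notin J'$. On $J'\setminus J$ the growth rate is bounded by $K\|\nabla^2G\|$, apart from the vanishing contribution of $Y$. By (4.3),
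$$\liminf_{\varepsilon\to0}\lambda(P)\ge\tfrac12\lambda(Q)\,\mu\{\eta\in J\}-K\int_{\eta\in J'\setminus J}\|\nabla^2G\|\,d\mu ,$$
with $K$ independent of $J'$. This is positive when $J'$ is close enough to $J$. □

**PROOF OF LEMMA 2.** In Lemma 2.1, multiply $\Phi$ by a smooth cutoff of very large radius. By Proposition 3(i), this gives a positive function $Q$ with $\lambda(Q)>0$ that equals $R$ off a compact set. Its homogenization is smooth and positive off the origin, since near points with $\eta=0$ it equals $(\eta^2+\delta^2|z|^2)^{q/2}$.

For the polynomial assertion, take instead the function $Q$ of Lemma 2.2, plus a constant that makes it positive. Its homogenization is a positive definite quartic form.

These properties survive restriction to a subspace. In each case, apply Proposition 3(iii), then Lemma 2.3, and then Proposition 3(iii) again. □

## 5. Proof of Lemma 3

We place two copies of the well $P$ close together. Expansion separates two trajectories on the scale of a well. A Poisson equation then shows that such trajectories cannot keep changing wells together.

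Replace $\gamma_n$ by $\min\{\gamma_n,\log t_n\}$, for which (2.3) still fails. If $q>2$, put $\varphi\equiv1$. If $q=2$, let $\varphi$ be smooth, positive, and nondecreasing on $(0,\infty)$, with
$$\varphi(v)\to0,\qquad v\varphi'(v)/\varphi(v)\to0,\qquad v^2\varphi''(v)/\varphi(v)\to0\qquad\text{as }v\to0 .$$
Such a function can tend to zero as slowly as we wish. In both cases we can therefore arrange that $\gamma_nT(t_n)^\theta\varphi(T(t_n))$ is bounded away from zero along a subsequence. We work along this subsequence, on which $\gamma_n\to\infty$.

Fix a unit vector $e$, put $\Omega(v)=v\varphi(v)$, and define

$$U(x)=h\,\Omega\big(P(x/\varepsilon-e)\,P(x/\varepsilon+e)\big). \tag{5.1}$$

This function is even and vanishes only at $\pm x^*$, where $x^*=\varepsilon e$. It has the required smoothness. In particular, when $q=2$ the factor $\varphi$ makes the Hessian tend to zero at $\pm x^*$. By homogeneity of $P$, (A1) holds with $r_0=\varepsilon R_0$ for a constant $R_0\ge2$ and small $\varepsilon$. Choose $h>0$, independently of $\varepsilon$, so that $U\le C/100$ for $|x|\le r_0$.

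Define the length $\ell$ and the rate $\kappa$ at temperature $T$ by
$$h\,\Omega\big(P(2e)(\ell/\varepsilon)^q\big)=T,\qquad\kappa=T/\ell^2 .$$
For small $T$ we have $\kappa\ge\varepsilon^{-2}(hP(2e))^{2/q}\,T^\theta\varphi(T)$. Fix $\varepsilon$ so small that $r_0<r_1$, that $U\ge4C$ on $|x|=r_1$, and that for large $n$

$$\gamma_n\,\kappa(T(t_n))\,\lambda(P)\ge5/A. \tag{5.2}$$

Choose $y$ with $|y|<r_0$ and $\nabla^2U(y)\ne0$.

As $T\to0$, the functions $P_T(z)=U(x^*+\ell z)/T$ converge to $P$ in $C^1_{\rm loc}$, and in $C^2_{\rm loc}$ off the origin. Let $\rho(x)=\operatorname{dist}(x,\{\pm x^*\})/\ell$. Homogeneity and the conditions on $\varphi$ give, on $D$,
$$U/T\ge\rho^2/K-1,\qquad\|\nabla^2U\|\le K\kappa(1+\rho)^2 .$$
It follows that $\int_De^{-U/T}\asymp\ell^d$ and $\int\rho^4\pi_T\le K$. It also follows that

$$|\nabla U(x)-\nabla U(x')|\le K\kappa\,(1+\rho(x)+\rho(x'))^2\,|x-x'|. \tag{5.3}$$

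To see (5.3), integrate the Hessian along the segment if $|x-x'|\le\ell(\rho(x)+\rho(x'))$, and bound the two gradients separately otherwise.

Put $s=t_n$. A *window* is a subinterval $J$ of $[t_{n+1},\gamma_nt_n]$ of length $|J|\ge\sqrt s$. For a given window, $T$, $\ell$, and $\kappa$ refer to its left endpoint. Changing the window alters them by factors $1+o(1)$, and they and their reciprocals are bounded by powers of $\log s$. We write $\bar E$ for expectation at a uniformly distributed time in $J$.

**LEMMA 3.1.** *For large $n$ the following hold.*

(i) *The probability that $|x|$ reaches $r_1$ by time $\gamma_nt_n$ is $O(s^{-2})$.*

(ii) *At every temperature met in $[t_n,\gamma_nt_n]$, $\operatorname{Var}_{\pi_T}f\le s^{1/40}\int|\nabla f|^2\pi_T$.*

(iii) *On every window, $\bar E\rho(x)^4\le K$.*

**PROOF.** (i) Take $T=T(s)$ and $F=e^{U/(2T)}$. For $|x|\le r_1$, the generator applied to $F$ is at most
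$$F\big(K-|\nabla U|^2/(4T)\big)\le Ke^{C/(200T)},$$
because $\nabla U$ is bounded away from zero for $|x|\ge r_0$. Since $e^{C/(2T)}=s^{1+o(1)}$, optional stopping bounds the probability by $s^{1+1/100-4+o(1)}$.

(ii) We use the path method, as in [16]. On the segment from $x\in D$ to any $z$ with $|z|\le T$, we have $U\le U(x)+C/100+KT$. Hence
$$|f(x)-f(z)|^2\pi_T(x)\le Ke^{C/(100T)}\int_0^1(|\nabla f|^2\pi_T)\big((1-\tau)x+\tau z\big)\,d\tau .$$
Average over $z$ and integrate over $x$. Change variables in $x$ when $\tau\le1/2$ and in $z$ otherwise. This gives the Poincaré constant $KT^{-d}e^{C/(100T)}=s^{1/50+o(1)}$.

(iii) By (i) we may replace $x$ by the reflected process. Its density $p_t=f^2\pi_{T(t)}$ is at most $2\pi_{T(t)}+2(f-\bar f)^2\pi_{T(t)}$, where $\bar f\le1$ is the mean of $f$. By (ii) and Proposition 2,
$$\bar E\rho^4\le K+K\ell^{-4}\big(1+s^{1/40}T^{-2}\big)s^{-1/2}\le K .\qquad\square$$

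Let $\chi$ be smooth and odd, with $|\chi|\le1$, equal to 1 near $x^*$, and supported in $\{|x|\le r_0\}$. Let $\psi$ be the odd solution of

$$T\Delta\psi-\langle\nabla U,\nabla\psi\rangle=\chi\quad\text{in }D \tag{5.4}$$

with zero normal derivative on $\partial D$. It exists because $\int\chi\pi_T=0$. Put $g_T(z)=\kappa\big(\psi(x^*+\ell z)-\psi(x^*)\big)$.

**LEMMA 3.2.** *For large $n$ we have $|\psi|+|\Delta\psi|\le s^{1/10}$ on $\{|x|\le r_1\}$. Along a subsequence, $g_T$ converges in $C^2_{\rm loc}$ to a solution of*
$$\Delta g-\langle\nabla P,\nabla g\rangle=1\quad\text{on }\mathbb R^d. \tag{5.5}$$

**PROOF.** Lemma 3.1(ii) gives $\|\psi\|_{L^2(\pi_T)}\le s^{1/40}$. For $|x|\le r_0+T$ we have $\pi_T\ge s^{-1/50-o(1)}$. Interior estimates on balls of radius $T$ therefore give $|\psi|\le s^{1/20}$ for $|x|\le r_0$. The maximum principle extends this bound to $D$. Interior gradient estimates and (5.4) then bound $\Delta\psi$, with the loss of only a power of $T$.

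For the second assertion we use the truncation argument of Boccardo and Gallouët. On each fixed ball $\mathcal B$ centered at 0, we have $\Delta g_T-\langle\nabla P_T,\nabla g_T\rangle=1$ for small $T$. Let $a$ be a median of $g_T$ on $\mathcal B$. Multiply (5.4) by the truncation of $\kappa(\psi-\psi(x^*))-a$ at the levels $\pm L$, and integrate against $\pi_T$. Since $|\nabla g_T|^2=\kappa T|\nabla\psi|^2$, and $\pi_T\ge\ell^{-d}/K$ on $x^*+\ell\mathcal B$, we obtain
$$\int_{\mathcal B\cap\{|g_T-a|<L\}}|\nabla g_T|^2\le KL .$$

The Poincaré inequality on $\mathcal B$, applied to the truncation, now gives
$$\operatorname{vol}\big(\mathcal B\cap\{|g_T-a|\ge L\}\big)\le K/L.$$
So $g_T-a$ is bounded in $L^{1/2}(\mathcal B)$. The local maximum principle [17, Theorem 9.20] bounds a solution on a smaller ball by its $L^p$ mean, for any $p>0$, and by the right side of the equation. Since $g_T(0)=0$, the functions $g_T$ are locally uniformly bounded. The coefficients $\nabla P_T$ are locally uniformly Lipschitz, so Schauder estimates give the convergent subsequence. □

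**PROOF OF LEMMA 3.** Suppose to the contrary that

$$\sup_{t_n\le t\le\gamma_nt_n}E|x(t)-x'(t)|^2\to0. \tag{5.6}$$

We stop both processes when either reaches $|x|=r_1$. We also discard the event that their distance at time $t_{n+1}$ is below $n^{-2}$. By Lemma 3.1 and (5.3), this does not affect the limits taken below.

Put $z=(\pm x-x^*)/\ell$ and $z'=(\pm x'-x^*)/\ell$, with the common sign that makes $|z|=\rho(x)$. By Lemma 3.1(iii) and (5.6), the laws of $(z,z')$ under $\bar E$ are tight along any sequence of windows.

Apply Itô's formula to a smooth compactly supported function of $(z,z')$, and divide by $\kappa|J|\to\infty$. This shows that every limit law $\mu$ is invariant for

$$dz=-\nabla P(z)\,dt+\sqrt2\,dw,\qquad dz'=-\nabla P(z')\,dt+\sqrt2\,dw. \tag{5.7}$$

In particular, its marginals have density proportional to $e^{-P}$.

*Step 1: separation inside the wells.* Take the whole window $J=[t_{n+1},\gamma_nt_n]$, and suppose that a limit $\mu$ is carried by the diagonal. Put $u=(z-z')/|z-z'|$. Under $\bar E$,
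$$\frac{\nabla P_T(z)-\nabla P_T(z')}{|z-z'|}-\nabla^2P(z)u\to0$$
in probability. The convergence also holds in $L^1$, since (5.3) and Lemma 3.1(iii) give a bound in $L^2$.

Itô's formula for compactly supported functions of $(z,u)$ then shows that every limit law of $(z,u)$ is invariant for (2.6) with $Q=P$. Its exponent is the limit of the averages of $\kappa^{-1}\frac d{dt}\log|x-x'|$. The distance starts above $n^{-2}$ and stays below $2r$. So by (5.2) the exponent is at most
$$\limsup\frac{\log(2rn^2)}{\kappa|J|}\le\frac25\lambda(P).$$
This contradicts the definition of $\lambda(P)$.

Consequently, along a subsequence, the event $|z-z'|>\delta$ has probability at least $\delta$ under $\bar E$, for some $\delta>0$. Partition the whole window into windows with lengths between $\sqrt s$ and $2\sqrt s$. One of them has the same property, and from now on we use that window. After passing to a further subsequence, we obtain a limit $\mu$ that is invariant for (5.7) and is not carried by the diagonal.

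*Step 2: the constraint imposed by* (5.6). On the chosen window, $|T(t)-T|\le Ks^{-1/2}$. Put $\Gamma=\kappa(\psi(x)-\psi(x'))$. Apply Itô's formula to $\sqrt{1+\Gamma^2}$ and divide by $\kappa|J|$. By (5.4) and Lemma 3.2,
$$\bar E\,\frac{\kappa T(t)\,|\nabla\psi(x)-\nabla\psi(x')|^2}{(1+\Gamma^2)^{3/2}}\le\bar E|\chi(x)-\chi(x')|+Ks^{1/10-1/2}.$$
The right side tends to zero by (5.6). As $\psi$ is odd, passing to the limit gives
$$\int\frac{|\nabla g(z)-\nabla g(z')|^2}{\big(1+(g(z)-g(z'))^2\big)^{3/2}}\,d\mu=0 .$$
Thus $\nabla g(z)=\nabla g(z')$ on the support $\Sigma$ of $\mu$.

*Step 3: the constraint cannot hold.* Solutions of (5.7) depend continuously on the initial point and on $w$, and Wiener measure has full support. So $\Sigma$ is preserved when $w$ is replaced by any smooth path. Very fast paths show that $\Sigma$ is invariant under simultaneous translations of $z$ and $z'$.

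Let $\mathcal D=\{z'-z:(z,z')\in\Sigma\}$, and let $V$ be its linear span. By Step 1, $V\ne\{0\}$. By Step 2, every $v\in\mathcal D$ is a period of $\nabla g$.

The path $w=0$ shows that $\nabla P(z+v)-\nabla P(z)\in V$ for all $z$ and all $v\in\mathcal D$. Replace $z$ by $Lz$, divide by $L^{q-2}$, and let $L\to\infty$. This gives $\nabla^2P(z)v\in V$ for all $z\ne0$. Since $P$ is irreducible, $V=\mathbb R^d$.

Hence $\nabla g$ has $d$ linearly independent periods and is bounded. But (5.5) says that $\operatorname{div}(e^{-P}\nabla g)=e^{-P}$. Integrating over $\mathbb R^d$ gives $\int e^{-P}=0$, which is impossible. So (5.6) is false. □

**REMARK.** The convergence theorem of [1] also assumes that $\pi_T$ has a weak limit and that $C_0<C<C_1$. For (5.1), the limit is $\frac12(\delta_{x^*}+\delta_{-x^*})$ by symmetry, and
$$C_1=\tfrac32\Big(\inf_{|x|=r_1}U-\sup_{|x|=r_0}U\Big)>C$$
by construction. The constant $C_0$ is defined through the action functional of $U$ on $\{|x|<r_0\}$. It is proportional to $h$ and is unchanged by the dilation $\varepsilon$. So $C_0<C$ if $h$ is chosen small enough, and the loss of pathwise accuracy occurs on problems where the algorithm does converge in law to the global minima.
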